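\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\title{Optimal Proximal Point Methods for Weakly Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\small
Khademi and Lara proved that the proximal point method with step size $\beta$ converges
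with factor $(1+\gamma\beta(\mu-\rho))^{-1/2}$ on $(\rho,\gamma)$-weakly quasar-convex
functions with local quadratic growth $\mu>\rho$. This paper determines, for all values of
the parameters, the dimension-free complexity of this problem over all deterministic and
randomized methods that use proximal steps of size at most $\beta$. Let
$K=\max\{\beta\mu,\,1+\gamma\beta(\mu-\rho)\}$. Linear convergence is possible if $K>1$,
which does not require $\mu>\rho$. If $K\le1$, no method improves on the initial point in
the worst case. If $1<K\le2\beta\mu$, in particular whenever $\beta\mu>1$, the minimax
relative error after $N$ steps is exactly $K^{-N}$, and an over-relaxed method attains it.
If $\beta\mu<1$ and $\mu>\rho$, an accelerated method divides the known complexity bound by
a factor of order $1/\sqrt{\beta\mu}$ without any smoothness assumption, and we prove a
lower bound that matches it up to an absolute constant.

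\medskip
\noindent\emph{Keywords}: Nonconvex optimization; Weak quasar-convexity; Proximal point
method; Acceleration; Oracle complexity.

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 90C60, 49M37.}
\end{abstract}

\section{Introduction}

Nonconvex objectives that can nevertheless be minimized globally appear in the
identification of linear dynamical systems \cite{HMR}, in generalized linear models
\cite{WW}, and in robust learning \cite{KLA}. The structure behind these examples is
quasar-convexity, a convexity-type inequality that is required only on segments ending at a
minimizer $\xb$. Khademi and Lara \cite{KL} recently allowed a quadratic defect of modulus
$\rho$ in this inequality. The resulting \emph{weakly quasar-convex} functions include all
quasar-convex functions and all weakly convex functions that attain their minimum. They may
be discontinuous and may have non-global local minimizers. Their moduli are studied further
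in \cite{MA}.

The proximal point method (PPM) \cite{Roc} is a natural algorithm for such functions. Its
linear convergence was proved for weakly convex functions with quadratic growth $\mu>\rho$
in \cite[Theorem~4.3]{LDZ}, and for strongly quasar-convex functions in \cite{BLL}; see
\cite{ABKLY,KLA} for high-order and inexact versions. The main result of \cite{KL}
(Theorem~26 there) covers $(\rho,\gamma)$-weakly quasar-convex functions with quadratic
growth $\mu>\rho$ on a sublevel set containing $x^0$. For step sizes at least $\beta$, it
gives
\begin{equation}\label{eq:old}
 \|x^{k+1}-\xb\|\le\bigl(1+\gamma\beta(\mu-\rho)\bigr)^{-1/2}\,\|x^k-\xb\| .
\end{equation}
We know of no stronger guarantee for this class. The theorem leaves open whether its
hypotheses are needed, and whether the same proximal steps can be used more efficiently.

Such questions have been answered for other classes. G\"uler \cite{Gul} accelerated the PPM
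for convex functions. Smooth quasar-convex functions admit acceleration through a binary
search \cite{HSS}, through random momentum \cite{WW,HADHR}, and through inexact proximal
steps \cite{MR}. These results require a Lipschitz gradient and do not allow a defect
$\rho>0$. Exact lower bounds are known for proximal minimization of convex functions with
prescribed step sizes \cite{JDR}, and for gradient methods under a restricted secant
inequality and an upper error bound \cite{GGIM}.

Our results are expressed through the two numbers
\begin{equation}\label{eq:K}
 K(\beta):=\max\bigl\{\beta\mu,\ 1+\gamma\beta(\mu-\rho)\bigr\},
 \qquad
 \sigma:=\gamma(\mu-\rho)\sqrt{\beta/\mu}.
\end{equation}
First, we replace the hypothesis $\mu>\rho$ by $K(\beta)>1$, and the factor in
\eqref{eq:old} by $2/(1+K(\beta))$ for the PPM and by $1/K(\beta)$ for an over-relaxed PPM
(Theorem~\ref{thm:relaxed}). For $\mu>\rho>0$ and $\beta\rho\le1$, we also find the largest
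ball from which convergence is guaranteed (Proposition~\ref{prop:basin}). Second, for
$\beta\mu<1$ and under the hypotheses of \cite{KL}, we give an accelerated method that
needs $O(\sigma^{-1}\ln(1/\varepsilon))$ proximal steps, whereas \eqref{eq:old} gives
$O((\beta\mu)^{-1/2}\sigma^{-1}\ln(1/\varepsilon))$ (Theorem~\ref{thm:acc}). Finally, our
main result (Theorem~\ref{thm:main}) shows that these guarantees are optimal among all
randomized methods with arbitrary query points and adaptive step sizes in $]0,\beta]$. The
condition $K(\beta)>1$ is necessary, the factor $1/K(\beta)$ is exactly optimal when
$K(\beta)\le2\beta\mu$, and the accelerated complexity is optimal up to an absolute
constant in all remaining cases.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:prox} locates the
proximal point. The relaxed and accelerated methods are analyzed in
Section~\ref{sec:methods}. Section~\ref{sec:lower} contains the lower bounds and the main
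theorem, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We equip $\R^n$ with the Euclidean inner product and norm, and write $t_+:=\max\{t,0\}$.
Let $h:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with a minimizer $\xb$
and minimal value $h^*$. For $\beta>0$, its Moreau envelope and proximity operator are
\[
 h^\beta(x):=\min_y\Bigl\{h(y)+\tfrac1{2\beta}\|y-x\|^2\Bigr\},\qquad
 \Prox_{\beta h}(x):=\argmin_y\Bigl\{h(y)+\tfrac1{2\beta}\|y-x\|^2\Bigr\}.
\]
The set $\Prox_{\beta h}(x)$ is nonempty because $h$ is bounded below. In randomized
methods, its element is chosen by an arbitrary measurable rule.

\begin{definition}[{Weak Quasar-Convexity \cite[Definition 2]{KL}}]
Let $\rho\ge0$ and $\gamma\in\,]0,1]$. The function $h$ is $(\rho,\gamma)$-weakly
quasar-convex with respect to $\xb$ if, for all $x\in\dom h$ and $\lambda\in[0,1]$,
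\begin{equation}\label{eq:wqc}
 h(\lambda\xb+(1-\lambda)x)\le\gamma\lambda h^*+(1-\gamma\lambda)h(x)
 +\tfrac{\gamma\rho}2\lambda\Bigl(1-\tfrac\lambda{2-\gamma}\Bigr)\|x-\xb\|^2 .
\end{equation}
\end{definition}

For $\mu,\zeta>0$, the local quadratic growth condition is
\begin{equation}\label{eq:QG}
 h(x)-h^*\ge\tfrac\mu2\|x-\xb\|^2,\qquad
 \forall x\in\mathcal L_\zeta:=\{x:\ h(x)\le h^*+\zeta\}.
\end{equation}
We say that $h$ \emph{satisfies} (H) if it is proper and lower semicontinuous, and
\eqref{eq:wqc} and \eqref{eq:QG} hold. No relation between $\mu$ and $\rho$ is part of (H).
Put $R:=\sqrt{2\zeta/\mu}$. By \eqref{eq:QG}, the set $\mathcal L_\zeta$ lies in the closed
ball of radius $R$ about $\xb$, and
\begin{equation}\label{eq:QG2}
 h(x)-h^*\ge\tfrac\mu2\min\{\|x-\xb\|,R\}^2,\qquad\forall x\in\R^n .
\end{equation}
We will use three immediate properties of \eqref{eq:K}. We always have
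$K(\beta)\le1+\beta\mu$. We have $K(\beta)>1$ if and only if $\mu>\rho$ or $\beta\mu>1$. If
$K(\beta')>1$ and $\beta\ge\beta'$, then $K(\beta)\ge K(\beta')$.

\section{On the Proximity Operator}\label{sec:prox}

In the proofs of Sections~\ref{sec:prox} and~\ref{sec:methods}, we translate so that
$\xb=0$ and $h^*=0$. We start with two inequalities. The second is
\cite[Proposition~22]{KL}, and we repeat its short proof because we also need it for
$x\notin\dom h$.

\begin{lemma}\label{lem:two}
Let $h$ satisfy {\rm(H)}, $\beta>0$, $x\in\R^n$ and $y\in\Prox_{\beta h}(x)$. Then
\begin{align}
 2\langle x-\xb,y-\xb\rangle&\ge\|y-\xb\|^2+2\beta(h(y)-h^*),\label{eq:p1}\\
 2\langle x-\xb,y-\xb\rangle&\ge(2-\gamma\beta\rho)\|y-\xb\|^2
 +2\gamma\beta(h(y)-h^*).\label{eq:p2}
\end{align}
\end{lemma}

\begin{proof}
Comparing $y$ with $(1-\lambda)y$ in the proximal subproblem gives
\[
 2\beta\bigl(h(y)-h((1-\lambda)y)\bigr)\le2\lambda\langle x-y,y\rangle+\lambda^2\|y\|^2 .
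\]
The case $\lambda=1$ is \eqref{eq:p1}. To obtain \eqref{eq:p2}, insert \eqref{eq:wqc},
divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

The next result confines the proximal point to an explicit ball.

\begin{proposition}\label{prop:ball}
Let $h$ satisfy {\rm(H)}, $K:=K(\beta)>1$, $\|x-\xb\|\le R$ and $y\in\Prox_{\beta h}(x)$.
Then
\begin{equation}\label{eq:ball}
 \Bigl\|y-\xb-\tfrac1{1+K}(x-\xb)\Bigr\|\le\tfrac1{1+K}\|x-\xb\| .
\end{equation}
\end{proposition}

\begin{proof}
After squaring, \eqref{eq:ball} reads $2\langle x,y\rangle\ge(1+K)\|y\|^2$. This follows
from Lemma~\ref{lem:two} as soon as $h(y)\ge\frac\mu2\|y\|^2$. By \eqref{eq:QG2}, it is
therefore enough to show that $\|y\|\le R$.

Suppose that $\|y\|=sR$ with $s>1$. Then $2h(y)\ge\mu R^2$ and
$\langle x,y\rangle\le sR^2$. From \eqref{eq:p1} we get $\beta\mu\le2s-s^2<1$. As $K>1$,
this forces $\mu>\rho$, and hence $\gamma\beta\rho<1$. From \eqref{eq:p2} we get
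$(2-\gamma\beta\rho)s^2-2s+\gamma\beta\mu\le0$. The left-hand side is increasing for
$s\ge1$ and equals $\gamma\beta(\mu-\rho)>0$ at $s=1$, a contradiction.
\end{proof}

\section{Proximal Point Methods and Convergence Analysis}\label{sec:methods}

\subsection{The Relaxed Method}

Relaxation of the proximal step is classical for monotone operators \cite{EB}; see
\cite{GY} for tight factors in that setting. The choice $\alpha_k\equiv1$ below is the PPM.

\begin{algorithm}[H]
\caption{Relaxed Proximal Point Method}\label{alg:relaxed}
\textbf{Input:} $x^0\in\R^n$, step sizes $\beta_k>0$, relaxation parameters $\alpha_k>0$.

\textbf{Iterate:} For $k=0,1,2,\dots$
\[
 y^k\in\Prox_{\beta_kh}(x^k),\qquad x^{k+1}=x^k+\alpha_k(y^k-x^k).
\]
\end{algorithm}

\begin{theorem}[Convergence of the Relaxed Method]\label{thm:relaxed}
Let $h$ satisfy {\rm(H)} and let $\|x^0-\xb\|\le R$, which holds in particular if
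$x^0\in\mathcal L_\zeta$. Suppose that $K_k:=K(\beta_k)>1$ and $\alpha_k\le1+1/K_k$ for all
$k$. Then Algorithm~\ref{alg:relaxed} satisfies, for all $k$,
\begin{equation}\label{eq:relaxed}
 \|x^{k+1}-\xb\|\le\Bigl(1-\alpha_k\tfrac{K_k-1}{K_k+1}\Bigr)\|x^k-\xb\|,
 \qquad h(y^k)-h^*\le\tfrac1{2\beta_k}\|x^k-\xb\|^2 .
\end{equation}
The factor equals $2/(1+K_k)$ for $\alpha_k=1$, and $1/K_k$ for $\alpha_k=1+1/K_k$.
\end{theorem}

\begin{proof}
Assume inductively that $\|x^k\|\le R$, and write
\[
 x^{k+1}=\Bigl(1-\tfrac{\alpha_kK_k}{1+K_k}\Bigr)x^k
 +\alpha_k\Bigl(y^k-\tfrac1{1+K_k}x^k\Bigr).
\]
The first coefficient is nonnegative, so \eqref{eq:ball} gives the first inequality in
\eqref{eq:relaxed}. In particular $\|x^{k+1}\|\le R$. The second inequality follows by
comparing $y^k$ with $\xb$ in the proximal subproblem.
\end{proof}

\begin{remark}
For $K>1$ we have $K^{-1}<2/(1+K)<K^{-1/2}$, and $K(\beta)^{-1/2}$ is at most the factor in
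\eqref{eq:old}. Hence Theorem~\ref{thm:relaxed} sharpens \eqref{eq:old} already for the
PPM, and the over-relaxed factor is at most the square of the one in \eqref{eq:old}.
\end{remark}

When $\mu>\rho$, the initial point may lie outside the ball of radius $R$. To show this we
use the following fact from \cite[Theorem~11]{MA}. If $h$ is proper, lower semicontinuous
and satisfies \eqref{eq:wqc}, and $\kappa:=\gamma\rho/(2-\gamma)$, then
$\hat h:=h-h^*+\frac\kappa2\|\cdot-\xb\|^2$ satisfies
\begin{equation}\label{eq:radial}
 \hat h(\xb+s(y-\xb))\le s^\gamma\hat h(y),\qquad\forall y\in\dom h,\ \forall s\in[0,1].
\end{equation}

\begin{proposition}[Largest Ball of Convergence]\label{prop:basin}
Let $\mu>\rho>0$, let $\beta_k\le1/\rho$ for all $k$, and set
\[
 \mu_t:=(\mu+\kappa)(R/t)^{2-\gamma}-\kappa\quad(t>0),\qquad
 R_*:=R\Bigl(\tfrac{(2-\gamma)\mu+\gamma\rho}{2\rho}\Bigr)^{1/(2-\gamma)} .
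\]
\begin{itemize}
\item[$(a)$] If $h$ satisfies {\rm(H)} and $\|x^0-\xb\|\le r$ with $R\le r<R_*$, then
$\mu_r>\rho$, and \eqref{eq:relaxed} holds for $\alpha_k\le1+1/K_k$, where $K_k$ is
computed with $\mu_r$ in place of $\mu$.
\item[$(b)$] There are a function $h$ satisfying {\rm(H)} and a point $x^0$ with
$\|x^0-\xb\|=R_*$ such that $x^0\in\Prox_{\beta h}(x^0)$ for all $\beta\le1/\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $t\mapsto\mu_t$ is decreasing and $\mu_R=\mu$. Since
$\rho+\kappa=2\rho/(2-\gamma)$, we have $\mu_{R_*}=\rho$.

$(a)$: If $t=\|y\|\ge R$, then \eqref{eq:radial} with $s=R/t$ and \eqref{eq:QG2} give
$h(y)\ge\mu_tt^2/2$. Thus $h(y)\ge\frac{\mu_r}2\|y\|^2$ whenever $\|y\|\le r$. By the
proofs of Proposition~\ref{prop:ball} and Theorem~\ref{thm:relaxed}, it remains to show
that $\|x\|\le r$, $\beta\rho\le1$ and $y\in\Prox_{\beta h}(x)$ imply $\|y\|\le r$. If
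$t=\|y\|>r$, then \eqref{eq:p2} gives
\[
 r\ge\Theta(t):=t+\tfrac{\gamma\beta}2(\mu_t-\rho)t
 =t+\tfrac{\gamma\beta\rho}{2-\gamma}\bigl(R_*^{2-\gamma}t^{\gamma-1}-t\bigr).
\]
For $t\le R_*$ we have $\Theta(t)\ge t>r$. On $[R_*,+\infty[$ we have
$\Theta'\ge1-\gamma\beta\rho\ge0$, so that $\Theta(t)\ge R_*>r$ there. Both cases are
contradictory.

$(b)$: Let $n=1$, $h(0)=0$, $h(t)=\mu_tt^2/2$ on $]0,R_*]$, and $h=+\infty$ elsewhere. On
$[0,R_*]$, the function $\hat h$ is a positive multiple of $t^\gamma$. Hence
$\hat h((1-\lambda)t)\le(1-\gamma\lambda)\hat h(t)$, which is a rearrangement of
\eqref{eq:wqc}. Since $h'(t)=\frac\gamma2(\mu_t-\rho)t>0$ on $]0,R_*[$, we have
$\mathcal L_\zeta=[0,R]$, and \eqref{eq:QG} holds. For $s\in[0,1]$, the weighted
arithmetic--geometric mean inequality gives
\[
 h(sR_*)+\tfrac\rho2(1-s)^2R_*^2-h(R_*)
 =\tfrac{\rho R_*^2}{2-\gamma}\bigl(s^\gamma+(1-\gamma)s^2-(2-\gamma)s\bigr)\ge0 .
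\]
Thus $x^0=R_*$ has the required property.
\end{proof}

\subsection{The Accelerated Method}

In this subsection $\mu>\rho$ and $\beta\mu<1$. We set
\[
 \eta:=\frac1{\sqrt{\beta\mu}},\qquad c:=\gamma\beta\rho,\qquad
 T:=\frac{1-\sigma/2}{1+\eta c},\qquad p:=\frac{\eta-\gamma}{(1-c)(1+\eta c)} .
\]
Then $\eta>1$, $0\le c<1$, $\sigma=\gamma/\eta-\eta c\in\,]0,1[$, $T\in\,]0,1[$ and $p>0$.

The method applies momentum to the Moreau envelope, as in \cite{Gul,MR}. The idea of drawing
the momentum coefficient at random comes from continuized acceleration \cite{Even,WW}. Two
features are specific to our setting. The term $\eta ct_k$ cancels the defect $\rho$.
Quadratic growth is used only at the best point $w^k$, so the other iterates are free to
leave $\mathcal L_\zeta$.

\begin{algorithm}[H]
\caption{Accelerated Proximal Point Method}\label{alg:acc}
\textbf{Input:} $x^0\in\R^n$. Set $z^1=w^1\in\Prox_{\beta h}(x^0)$.

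\textbf{Iterate:} For $k=1,2,\dots$, choose $t_k\in[0,T]$ and set
\begin{align*}
 x^k&=w^k+t_k(z^k-w^k),\qquad y^k\in\Prox_{\beta h}(x^k),\\
 z^{k+1}&=z^k-\bigl(\tfrac\sigma2+\eta ct_k\bigr)(z^k-w^k)-\eta(1-c)(x^k-y^k),\\
 w^{k+1}&=y^k\ \text{ if }h(y^k)\le h(w^k),\qquad w^{k+1}=w^k\ \text{ otherwise.}
\end{align*}
\end{algorithm}

Let $\varphi_k(t):=2\beta h^\beta(w^k+t(z^k-w^k))$. One value of $\varphi_k$ costs one
proximal step and one value of $h$. We consider two rules for $t_k$. The second adapts the
binary search of \cite{HSS}.
\begin{itemize}
\item \emph{Random rule.} Draw $t_k$ independently of the past, with
$\mathbb P(t_k>t)=(1-t/T)^p$ for $t\in[0,T]$.
\item \emph{Bisection rule.} If $\varphi_k(T)\le\varphi_k(0)$, take $t_k=T$. Otherwise,
start from $[t,t']=[0,T]$ and halve this interval
$J:=\lceil\log_2\frac2{\gamma\beta(\mu-\rho)}\rceil$ times, keeping
$\varphi_k(t)\le\varphi_k(0)<\varphi_k(t')$. Then take $t_k=t$.
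\end{itemize}

\begin{theorem}[Convergence of the Accelerated Method]\label{thm:acc}
Let $h$ satisfy {\rm(H)}, $\mu>\rho$, $\beta\mu<1$ and $x^0\in\mathcal L_\zeta$.
\begin{itemize}
\item[$(a)$] With the random rule, $w^N$ is computed with $N$ proximal steps, and
\[
 \tfrac\mu2\,\E\|w^N-\xb\|^2\le\E\,h(w^N)-h^*
 \le2\bigl(1-\tfrac\sigma2\bigr)^{N-1}\bigl(h(x^0)-h^*\bigr),\qquad\forall N\ge1 .
\]
\item[$(b)$] With the bisection rule, the same bounds hold without expectations, and each
iteration uses at most $J+2$ proximal steps.
\end{itemize}
\end{theorem}

\begin{proof}
Put $H:=2\beta h$ and $\Phi_k:=\|z^k\|^2+\eta^2H(w^k)=\|z^k\|^2+\frac2\mu h(w^k)$. Since
$h(w^k)\le h(w^1)\le h(x^0)$, every $w^k$ lies in $\mathcal L_\zeta$. Hence
\begin{equation}\label{eq:wQG}
 \|w^k\|^2\le\eta^2H(w^k),\qquad\Phi_1\le\tfrac4\mu h(x^0).
\end{equation}
It therefore suffices to show that $\Phi_k$ contracts by the factor $1-\sigma/2$, in
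conditional expectation for $(a)$ and surely for $(b)$.

Fix $k$ and drop it from the notation. Let $d:=z-w$, $v:=x-y$ and
$g(t):=2\langle v,d\rangle$, so that $\varphi(t)=H(y)+\|v\|^2$. Inequality \eqref{eq:p2}
says that $2\langle v,y\rangle\ge\gamma H(y)-c\|y\|^2$. Substituting $y=x-v$ and using
$2-c\ge\gamma$, we obtain
\begin{equation}\label{eq:env}
 2(1-c)\langle v,x\rangle\ge\gamma H(y)+(2-c)\|v\|^2-c\|x\|^2\ge\gamma\varphi(t)-c\|x\|^2 .
\end{equation}
Let $a:=\frac\sigma2+\eta ct$ and $\tilde z:=z-ad$. Then $a\ge\sigma/2$, $1-a\ge T$ and
$\tilde z-x=(1+\eta c)(T-t)d$. Put $M:=\eta(1-c)(1+\eta c)$. Expanding
$z^{k+1}=\tilde z-\eta(1-c)v$ and using \eqref{eq:env} gives
\[
 \|z^{k+1}\|^2\le\|\tilde z\|^2+\eta c\|x\|^2-\eta\gamma\varphi(t)-M(T-t)g(t)+\eta^2\|v\|^2 .
\]
We have $\|\tilde z\|^2=(1-a)\|z\|^2+a\|w\|^2-a(1-a)\|d\|^2$ and
$\|x\|^2\le t\|z\|^2+(1-t)\|w\|^2$. Therefore
\[
 \|\tilde z\|^2+\eta c\|x\|^2\le\bigl(1-\tfrac\sigma2\bigr)\|z\|^2
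 +\bigl(\tfrac\sigma2+\eta c\bigr)\|w\|^2-\tfrac{\sigma T}2\|d\|^2 .
\]
We add $\eta^2H(w^{k+1})\le\eta^2(\varphi(t)-\|v\|^2)$ and note that
$\eta^2-\eta\gamma=Mp$. By \eqref{eq:wQG} and $\varphi(0)\le H(w)$,
\[
 \bigl(\tfrac\sigma2+\eta c\bigr)\|w\|^2+Mp\,\varphi(0)
 \le\bigl(\tfrac\sigma2+\eta c+1-\tfrac\gamma\eta\bigr)\eta^2H(w)
 =\bigl(1-\tfrac\sigma2\bigr)\eta^2H(w).
\]
Altogether,
\begin{equation}\label{eq:pot}
 \Phi_{k+1}\le\bigl(1-\tfrac\sigma2\bigr)\Phi_k+M\Psi(t)-\tfrac{\sigma T}2\|d\|^2,
 \qquad\Psi(t):=p\bigl(\varphi(t)-\varphi(0)\bigr)-(T-t)g(t).
\end{equation}
Moreover, using $y$ as a competitor in the definition of $\varphi(t')$ gives
\begin{equation}\label{eq:semi}
 \varphi(t')\le\varphi(t)+g(t)(t'-t)+\|d\|^2(t'-t)^2,\qquad\forall t'\in\R .
\end{equation}

$(a)$: The function $\varphi(t)-\|d\|^2t^2$ is finite on $\R$ and is an infimum of affine
functions. Hence $\varphi$ is locally Lipschitz. By \eqref{eq:semi}, $g(t)=\varphi'(t)$ at
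every point of differentiability, whichever proximal point is selected. The density of
$t_k$ is $\frac pT(1-t/T)^{p-1}$. Thus, conditionally on the past,
\[
 \E\,\Psi(t_k)=-p\int_0^T\frac{\mathrm d}{\mathrm dt}
 \Bigl[\bigl(\varphi(t)-\varphi(0)\bigr)(1-t/T)^p\Bigr]\,\mathrm dt=0,
\]
and \eqref{eq:pot} gives the contraction.

$(b)$: If $t_k=T$, then $\Psi(t_k)\le0$. Otherwise, the final interval satisfies
$\varphi(t)\le\varphi(0)<\varphi(t')$ and $t'-t=2^{-J}T$. By \eqref{eq:semi},
$g(t)\ge-2^{-J}T\|d\|^2$. Since $MT\le\eta$ and $2^J\ge2\eta/\sigma$, we get
$M\Psi(t)\le2^{-J}MT^2\|d\|^2\le\frac{\sigma T}2\|d\|^2$. Again \eqref{eq:pot} gives the
contraction.
\end{proof}

\section{Lower Bounds and Optimal Complexity}\label{sec:lower}

We now fix $\rho,\gamma,\mu,\zeta,\beta$ and write $K:=K(\beta)$ and $m:=\beta\mu$. A bound
on the step size must be part of the model, since $\Prox_{\beta h}(x)$ tends to $\xb$ as
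$\beta\to\infty$.

\begin{definition}[Minimax Error]
An $N$-step proximal method on $\R^n$ knows $x^0$ and the parameters. For $j=1,\dots,N$, it
chooses a point $u^j\in\R^n$ and a step size $\beta_j\in\,]0,\beta]$, and receives a point
$y^j\in\Prox_{\beta_jh}(u^j)$ and the value $h(y^j)$. It then outputs a point $u^{N+1}$.
All its choices are measurable functions of the earlier answers and of a random seed. We set
\[
 \mathcal E_N:=\sup_{n}\ \inf_{\text{methods}}\ \sup_{h}\
 \frac{\E\|u^{N+1}-\xb\|^2}{R^2},
\]
where the inner supremum is over all $h$ satisfying {\rm(H)} with
$x^0\in\mathcal L_\zeta$, and over all selection rules.
\end{definition}

A proximal answer is a global minimizer of its subproblem. A hard instance therefore cannot
be built by perturbing a function near the queries, as is done for gradients in \cite{GGIM}.
We use instead a maximum of pieces that are revealed one at a time, in the tradition of
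\cite{NY}. Following \cite{WS}, the pieces are placed along a random orthonormal frame and
made insensitive to small coordinates. The new point is to keep the constants in
\eqref{eq:wqc} and \eqref{eq:QG} exact. The next result reduces this task to four scalar
conditions.

\begin{proposition}\label{prop:chain}
Let $\Delta$ satisfy $\max\{0,m-1\}<\Delta\le m$ and $\Delta\ge K-1$, and put
$\ell:=2m-\Delta$. Let $q\in\,]0,1[$, $0\le\theta<\theta'$ and $f_-,f_0:\R\to\R$ satisfy:
\begin{itemize}
\item[{\rm(C1)}] $f_-(\xi)+\ell\xi^2$ and $f_0(\xi)+\ell\xi^2$ are convex, and
$f_-(1)=f_0(1)=0$;
\item[{\rm(C2)}] $\theta$ minimizes $f_0(\xi)-2m\xi+(1+m)\xi^2$;
\item[{\rm(C3)}] $f_0(\xi)-f_-(\xi)>q(f_0(0)+\Delta)$ for all $\xi\in[0,\theta]$;
\item[{\rm(C4)}] $f_-\ge0$ on $]\theta',+\infty[$, and
$(1-q)\inf_{\xi\le\theta'}f_0(\xi)>q\Delta$.
\end{itemize}
Then, for every $N\ge1$,
\begin{equation}\label{eq:chain}
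 \mathcal E_N\ge\frac{m\,q^N}{m+(1-q)f_0(0)-q\Delta}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} For $\tau\in\,]0,1[$, let $\Delta_\tau:=\Delta+2\ell\tau$ and
\[
 f_+(\xi):=\max\bigl\{-2m\tau,\ 2m\xi-\ell(\xi-\tau)_+^2\bigr\}-\Delta_\tau .
\]
Then $f_+(\xi)+\ell\xi^2$ is convex, $f_+\ge-\Delta_\tau-2m\tau$, and
$f_+(\xi)=2m\xi-\Delta_\tau$ for $|\xi|\le\tau$. Also $f_+(1)\le0$, because
$2m-\ell(1-\tau)^2-\Delta_\tau=-\ell\tau^2$.

Since $0<\ell<1+m$, we may set $C:=\frac{1+m}{1+m-\ell}>1$ and
$I:=[-C\tau,\theta+C\tau]$. The functions $f_-$ and $f_0$ are continuous by (C1). By (C3)
and (C4), we can therefore fix $\tau$ so small that $\theta+C\tau\le\theta'$ and
\begin{gather}
 f_0(\xi)-f_-(\xi)>q\bigl(f_0(\xi')-f_+(\xi')\bigr),
 \qquad\forall\xi\in I,\ \forall\xi'\in[-\tau,\tau],\label{eq:c3}\\
 (1-q)\inf_{\xi\le\theta'}f_0(\xi)+q\inf_{\R}f_+>0.\label{eq:c4}
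\end{gather}

Let $a_i:=(1-q)q^{i-1}$ for $1\le i\le N$ and $a_{N+1}:=q^N$, so that $\sum_{i>j}a_i=q^j$
for $0\le j\le N$. Given orthonormal vectors $e_1,\dots,e_{N+1}\in\R^n$, put
\[
 \yb:=\sum_{i}\sqrt{a_i}\,e_i,\qquad \xi_i=\xi_i(y):=\langle y,e_i\rangle/\sqrt{a_i},
\]
\[
 S_j(y):=\sum_{i<j}a_if_-(\xi_i)+a_jf_0(\xi_j)+\sum_{i>j}a_if_+(\xi_i),\qquad1\le j\le N .
\]
Note that $\|\yb\|=1$. On the closed unit ball $\mathbb B$, define
\[
 F(y):=m\|y-\yb\|^2+\max\{0,S_1(y),\dots,S_N(y)\},
\]
and let $F:=+\infty$ outside $\mathbb B$.

\medskip\noindent
\emph{Step 2: Active pieces.} For $1\le j\le N$, let
$U_j:=\{y:\ \xi_j\in I,\ |\xi_i|\le\tau\text{ for all }i>j\}$. We claim that
\begin{equation}\label{eq:active}
 \max\{0,S_1,\dots,S_N\}=\max\{S_1,\dots,S_j\}\quad\text{on }U_j .
\end{equation}
Let $y\in U_j$. For $j\le i<N$ we have $\xi_i\in I$ and $|\xi_{i+1}|\le\tau$, so
\eqref{eq:c3} gives
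\[
 S_i-S_{i+1}=a_i\Bigl[f_0(\xi_i)-f_-(\xi_i)
 -q\bigl(f_0(\xi_{i+1})-f_+(\xi_{i+1})\bigr)\Bigr]>0 .
\]
Now let $i$ be the first index with $\xi_i\le\theta'$. Then $i\le j$, and (C4) and
\eqref{eq:c4} give $S_i\ge q^{i-1}[(1-q)f_0(\xi_i)+q\inf f_+]>0$. This proves
\eqref{eq:active}. In particular, as $0\in U_1$,
\[
 F(0)=m+(1-q)f_0(0)-q\Delta_\tau ,
\]
which does not depend on the frame.

\medskip\noindent
\emph{Step 3: Membership in the class.} Since $\xi_i(\yb)=1$ for all $i$, we have
$F(\yb)=0$. Clearly $F\ge m\|\cdot-\yb\|^2$. Each $S_j+\ell\|\cdot\|^2$ is convex, and
hence so is $F+(m-\Delta)\|\cdot\|^2$. The condition $\Delta\ge K-1$ implies
$m-\Delta\le(1-\gamma)m+\gamma\beta\rho$. Thus, for $y\in\mathbb B$ and $\lambda\in[0,1]$,
\begin{align*}
 F(\lambda\yb+(1-\lambda)y)&\le(1-\lambda)F(y)+(m-\Delta)\lambda(1-\lambda)\|y-\yb\|^2\\
 &\le(1-\gamma\lambda)F(y)
 +\gamma\beta\rho\,\lambda\Bigl(1-\tfrac\lambda{2-\gamma}\Bigr)\|y-\yb\|^2 .
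\end{align*}
Let $r^2:=mR^2/F(0)$ and $h(x):=\frac{r^2}{2\beta}F((x-x^0)/r)$. Then $h$ satisfies (H)
with $\xb=x^0+r\yb$ and $h^*=0$, and $h(x^0)=\zeta$. From now on we use the coordinates
$(x-x^0)/r$. In them, a query is a pair $(u,s)$ with $s\in\,]0,1]$. Its answer is the
minimizer $y$ of $F+\frac1s\|\cdot-u\|^2$ together with $F(y)$. This subproblem is strongly
convex, because $m-\Delta<1$.

\medskip\noindent
\emph{Step 4: One query reveals one direction.} For $i\le j\le N$, let $S_i^j$ be obtained
from $S_i$ by replacing $f_+(\xi_l)$ with $2m\xi_l-\Delta_\tau$ for every $l>j$. Define
$F_j:=m\|\cdot-\yb\|^2+\max_{i\le j}S_i^j$ on $\R^n$. Then $F_j+(m-\Delta)\|\cdot\|^2$ is
convex, and $F=F_j$ on $U_j\cap\mathbb B$ by \eqref{eq:active}. Since
$\|y-\yb\|^2=\|y\|^2+1-2\sum_la_l\xi_l$, the terms linear in $\xi_l$ cancel for $l>j$. Hence
\begin{equation}\label{eq:Fj}
 F_j(y)=m\|y\|^2+G_j(\xi_1,\dots,\xi_j)
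\end{equation}
for a function $G_j$ that does not depend on the frame.

Let $\Pi_j$ be the orthogonal projector onto $\{e_1,\dots,e_j\}^\perp$, with $\Pi_0$ the
identity, and let $0<2\delta<\tau\min_i\sqrt{a_i}$. Consider a query $(u,s)$ such that
\begin{equation}\label{eq:good}
 |\langle u,e_i\rangle|\le\delta\|\Pi_{j-1}u\|,\qquad\forall i\ge j ,
\end{equation}
and let $y$ minimize $F_j+\frac1s\|\cdot-u\|^2$ over $\mathbb B$. We claim that the true
answer to this query is $(y,F_j(y))$.

The problem defining $y$ is convex and satisfies Slater's condition, so the constraint
$\|y\|^2\le1$ has a multiplier $\nu\ge0$. By \eqref{eq:Fj}, $y$ minimizes
$G_j+\Lambda\|\cdot-\tilde u\|^2$ over $\R^n$, where
\[
 \Lambda:=m+\tfrac1s+\nu\ge1+m,\qquad\tilde u:=u/(s\Lambda).
\]
Therefore $\Pi_jy=\Pi_j\tilde u$, and so $\|\Pi_j\tilde u\|\le1$. Condition \eqref{eq:good}
is homogeneous and thus holds for $\tilde u$. Taking $i=j$ in it gives
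$\|\Pi_{j-1}\tilde u\|^2\le1/(1-\delta^2)\le4$. Consequently $|\xi_i(\tilde u)|<\tau$ for
all $i\ge j$, and $|\xi_i(y)|<\tau$ for all $i>j$.

Put $\omega:=\xi_j(\tilde u)$, and freeze all coordinates of $y$ except the one along
$e_j$. Then $\xi_j(y)$ minimizes a maximum of finitely many functions of the form
\[
 \xi\mapsto\text{constant}+f(\xi)-2m\xi+\Lambda(\xi-\omega)^2,\qquad f\in\{f_0,f_+\}.
\]
Each of them is strongly convex with modulus $2(\Lambda-\ell)$. For $f=f_+$, the minimizer
is $\omega$, because $|\omega|<\tau$. For $f=f_0$ and $\omega=0$, the minimizer lies in
$[0,\theta]$, by (C2) and $\Lambda\ge1+m$. Adding the linear term $-2\Lambda\omega\xi$
moves it by at most $\Lambda|\omega|/(\Lambda-\ell)<C\tau$. All these minimizers therefore
lie in the interior of $I$. So does the minimizer of the maximum, which lies between the
smallest and the largest of them.

Thus $y$ is an interior point of $U_j$. It follows that $F(y)=F_j(y)$ and that $y$ is a
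local minimizer of $F+\frac1s\|\cdot-u\|^2$. By strong convexity it is the unique global
minimizer, which proves the claim.

\medskip\noindent
\emph{Step 5: Random frame.} Fix a method, and draw $(e_1,\dots,e_{N+1})$ uniformly among
orthonormal frames, independently of the seed. Consider the auxiliary run in which the
$j$-th query is answered using $F_j$ on $\mathbb B$. Let $u^1,\dots,u^N$ be its query
points and $u^{N+1}$ its output. By \eqref{eq:Fj}, $u^j$ is a function of the seed and of
$e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of
the range of $\Pi_{j-1}$. Hence $\langle u^j,e_i\rangle^2$ has conditional mean
$\|\Pi_{j-1}u^j\|^2/(n-j+1)$. By Markov's inequality and a union bound, with probability at
least $1-\frac{(N+1)^2}{\delta^2(n-N)}$, condition \eqref{eq:good} holds for $u=u^j$ and
every $j\le N+1$.

On this event the auxiliary run coincides with the true run, by Step~4 and induction. With
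$t:=\|\Pi_Nu^{N+1}\|$, we then have
\[
 \|u^{N+1}-\yb\|^2\ge\|\Pi_Nu^{N+1}-q^{N/2}e_{N+1}\|^2
 \ge t^2-2\delta tq^{N/2}+q^N\ge(1-\delta^2)q^N .
\]
Hence, for some frame, the expected squared error in the original coordinates is at least
\[
 \Bigl(1-\tfrac{(N+1)^2}{\delta^2(n-N)}\Bigr)(1-\delta^2)\,\frac{m\,q^N}{F(0)}\,R^2 .
\]
Letting $n\to\infty$ and then $\delta\downarrow0$, and using $\Delta_\tau\ge\Delta$, we
obtain \eqref{eq:chain}.
\end{proof}

We can now prove the main result. Its three cases cover all parameters: if $K>1$, then
either $\beta\mu\ge1$, and so $K\le1+\beta\mu\le2\beta\mu$, or $\beta\mu<1$ and $\mu>\rho$.

\begin{theorem}[Minimax Error of Proximal Methods]\label{thm:main}
For every $N\ge1$, the following assertions hold.
\begin{itemize}
\item[$(a)$] If $K\le1$, that is, if $\mu\le\rho$ and $\beta\mu\le1$, then
$\mathcal E_N=1$.
\item[$(b)$] If $1<K\le2\beta\mu$, then $\mathcal E_N=K^{-2N}$. This value is attained by
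Algorithm~\ref{alg:relaxed} with $\beta_k\equiv\beta$ and $\alpha_k\equiv1+1/K$.
\item[$(c)$] If $\beta\mu<1$ and $\mu>\rho$, then
\[
 \tfrac15(1+40\sigma)^{-N}\le\mathcal E_N\le2\bigl(1-\tfrac\sigma2\bigr)^{N-1},
\]
and Algorithm~\ref{alg:acc} with the random rule satisfies the upper bound.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in $(a)$ is obtained by returning $x^0$. Those in $(b)$ and $(c)$ follow
from Theorems~\ref{thm:relaxed} and~\ref{thm:acc}. For the lower bounds we apply
Proposition~\ref{prop:chain} twice.

$(b)$: If $K>m$, let $L:=K$. If $K=m$, then $m>1$, and we take any $L\in\,]m,m+1]$. In both
cases $\Delta:=L-1$ is admissible in Proposition~\ref{prop:chain}, and $\ell=2m+1-L\ge1$.
Let $\theta:=L/(1+L)$, $f_-:=0$ and
\[
 f_0(\xi):=\begin{cases}
 1-\theta,&\xi\le0,\\
 1-\theta+\ell\xi(\theta-\xi),&0\le\xi\le\theta,\\
 (1-\xi)\bigl(1+\ell(\xi-\theta)\bigr),&\xi\ge\theta.
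 \end{cases}
\]
This function is continuous, and $f_0''\ge-2\ell$ on each piece. Its derivative jumps by
$\ell\theta\ge0$ at $0$ and by $\ell-1\ge0$ at $\theta$. Hence (C1) holds. The convex
function in (C2) has right derivative at $\theta$ equal to
\[
 -1+\ell(1-\theta)-2m+2(1+m)\theta=2\theta-1-\Delta(1-\theta)=0,
\]
so (C2) holds. Next, $f_0\ge1-\theta$ on $]-\infty,\theta]$, and
$f_0(0)+\Delta=L^2(1-\theta)$. For $q<L^{-2}$ this gives (C3), and also
\[
 (1-q)(1-\theta)-q\Delta=(1-\theta)(1-qL^2)>0 .
\]
By continuity, (C4) then holds for some $\theta'>\theta$. Letting $q\uparrow L^{-2}$ in
\eqref{eq:chain} gives $\mathcal E_N\ge L^{-2N}$. If $K=m$, we finally let $L\downarrow m$.

$(a)$ and $(c)$: In both cases $m\le1$. Let $\Delta\in\,]0,m]$ with $\Delta\ge K-1$, and set
\[
 A:=\tfrac{\sqrt m}8,\qquad f_0(\xi):=A(1-\xi),\qquad
 f_-(\xi):=-m\bigl(\tfrac45-\xi\bigr)_+^2,\qquad
 \theta:=\tfrac{A+2m}{2(1+m)},\qquad\theta':=\tfrac45 .
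\]
Condition (C1) holds because $\ell\ge m$, and (C2) holds by the choice of $\theta$.
Condition (C4) reads $(1-q)A>5q\Delta$, that is, $q<q_*:=(1+40\Delta/\sqrt m)^{-1}$. From
$\frac{\sqrt m}{1+m}\le\frac12$ and $\frac m{1+m}\le\frac12$ we get
\[
 \theta\le\tfrac{17}{32},\qquad
 A\theta\le\tfrac9{128}\,m\le m\bigl(\tfrac45-\tfrac{17}{32}\bigr)^2 .
\]
Hence, on $[0,\theta]$, we have
$f_0-f_-\ge A-A\theta+m(\frac45-\theta)^2\ge A>q(A+\Delta)$, which is (C3). Letting
$q\uparrow q_*$ in \eqref{eq:chain} and using $(1-q_*)A=5q_*\Delta$, we obtain
\[
 \mathcal E_N\ge\frac m{m+4\Delta}\Bigl(1+\frac{40\Delta}{\sqrt m}\Bigr)^{-N}.
\]
In case $(a)$, let $\Delta\downarrow0$. In case $(c)$, take
$\Delta=K-1=\gamma\beta(\mu-\rho)$, for which $\Delta\le m$ and $\Delta/\sqrt m=\sigma$.
\end{proof}

Solving for $N$ gives the complexity of the problem.

\begin{corollary}[Optimal Iteration Complexity]
For $\varepsilon\in\,]0,1[$, let $N(\varepsilon)$ be the least $N$ with
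$\mathcal E_N\le\varepsilon^2$. In case $(a)$ of Theorem~\ref{thm:main} there is no such
$N$. In case $(b)$, $N(\varepsilon)=\lceil\ln(1/\varepsilon)/\ln K\rceil$. In case $(c)$,
\[
 \frac1{40\sigma}\ln\frac1{5\varepsilon^2}\le N(\varepsilon)
 \le2+\frac2\sigma\ln\frac2{\varepsilon^2}.
\]
\end{corollary}

\begin{remark}
The hard instances grow quadratically on all of $\R^n$, so the lower bounds also apply to
the relative gap $(\E\,h(u^{N+1})-h^*)/\zeta$. The gain from acceleration does not come
from a loose analysis of the PPM: on $h=\frac\mu2\|\cdot\|^2$ the PPM needs a number of
steps of order $\beta^{-1}$ as $\beta\downarrow0$, while $N(\varepsilon)$ has order
$\beta^{-1/2}$.
\end{remark}

We close by returning to two functions from \cite{KL}.

\begin{example}
The function $h(x)=x^2\bigl((x^2-1)^2+\frac1{10}\bigr)$ is $(\frac52,\frac12)$-weakly
quasar-convex \cite[Example~3]{KL} and has non-global local minimizers. It satisfies
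\eqref{eq:QG} with $\mu=\frac15<\rho$ for every $\zeta$. Theorem~\ref{thm:relaxed} gives
linear convergence from every initial point when $\beta>5$.

The function of \cite[Example~38]{KL} has $(\rho,\gamma,\mu)=(\frac12,1,1)$. For
$\beta=10$, the factor in \eqref{eq:old} is $6^{-1/2}\approx0.41$, while the optimal factor
for the class is $0.1$. For $\beta=10^{-4}$, the bound \eqref{eq:old} on the squared
distance decreases by a fraction of about $5\cdot10^{-5}$ per step, and the bound of
Theorem~\ref{thm:acc} decreases by the fraction $2.5\cdot10^{-3}$.
\end{example}

\section{Conclusion}\label{sec:concl}

For weakly quasar-convex functions with local quadratic growth, proximal steps of size at
most $\beta$ give dimension-free linear convergence exactly when
$\mu>\min\{\rho,1/\beta\}$. Over-relaxation is exactly optimal when $K\le2\beta\mu$, and
randomized acceleration is optimal up to an absolute constant otherwise. We have not
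determined that constant, nor whether deterministic methods must pay the logarithmic factor
of Theorem~\ref{thm:acc}$(b)$. The lower bounds concern large dimensions. As in \cite{KL},
the proximal steps are exact. Unlike the PPM, the two optimal methods need to know $\rho$,
$\gamma$ and $\mu$.

\end{document}
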